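# The exact worst-case performance of barrier strategies in the optimal dividends problem with a terminal value for spectrally negative Lévy processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study de Finetti's dividends problem with a terminal value $S$ at ruin, for a spectrally negative Lévy process with an arbitrary Lévy measure and no net profit condition. Barrier strategies need not be optimal in this generality, and we determine exactly how much they can lose. Values are measured in excess of $S$, and we leave aside a range of large $S$ in which immediate liquidation is optimal. If $S\ge0$, which includes the classical problem, a single barrier earns at least the fraction $1/\sqrt2$ of the optimal value from every initial surplus. If $S<0$, the fraction is $(\sqrt5-1)/2$. Both constants are best possible. The usual candidate barrier guarantees exactly $1/2$ in the first case and no positive fraction in the second. We also show that a barrier is optimal for all these terminal values if and only if the derivative of the scale function is log-convex.

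*Keywords:* Lévy process; dividend problem; barrier strategy; scale function; sharp inequality

*2020 Mathematics Subject Classification:* Primary 60G51; Secondary 93E20, 91G05

## 1. Introduction

This paper concerns de Finetti's optimal dividends problem [8] in the version studied by Loeffen [13], where the risk process is a spectrally negative Lévy process and a terminal value is received at ruin. Much of the work on this problem looks for conditions on the Lévy measure that make a barrier strategy optimal. We impose no such condition, and find the exact proportion of the optimal value that a barrier strategy can be relied on to deliver.

Let $X$ be a Lévy process relative to a filtration satisfying the usual conditions, and write $P_x$ for its law when $X_0=x$. We assume that $X$ has no positive jumps and that its paths are not monotone. Its Laplace exponent is
$$\psi(\lambda)=\gamma\lambda+\tfrac12\sigma^2\lambda^2+\int_{(0,\infty)}\big(e^{-\lambda z}-1+\lambda z1_{\{z<1\}}\big)\,\nu(dz).$$
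Put $c=\gamma+\int_{(0,1)}z\,\nu(dz)$ if $X$ has bounded variation, and $c=\infty$ otherwise. For a Cramér–Lundberg process, $c$ is the premium rate. We do not require $X$ to drift to $\infty$.

A strategy $\pi$ is a nondecreasing, left-continuous, adapted process $L^\pi$ with $L^\pi_0=0$. The controlled surplus is $U^\pi=X-L^\pi$, and the ruin time is $\tau^\pi=\inf\{t>0:U^\pi_t<0\}$. The strategy is admissible if $L^\pi_{t+}-L^\pi_t\le U^\pi_t\vee0$ for $t\le\tau^\pi$. Given a discount rate $q>0$ and a terminal value $S\in\mathbb R$, let
$$v_\pi(x)=E_x\Big[\int_{[0,\tau^\pi]}e^{-qt}\,dL^\pi_t+Se^{-q\tau^\pi}\Big],\qquad v_*(x)=\sup_\pi v_\pi(x),$$
the supremum being over admissible strategies. The classical problem has $S=0$. A positive $S$ is a salvage value, and a negative $S$ is a penalty for early ruin, as in Thonhauser and Albrecher [17].

The barrier strategy at level $a\ge0$ pays out all surplus above $a$, and we write $v_a$ for its value function. The take-the-money-and-run strategy of [13] pays out everything and forces ruin, and is worth $x+S$. It is optimal when $S\ge c/q$ (see the remark after Lemma 3), so we assume throughout that $S<c/q$.

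Since a ruined company is worth $S$, we compare strategies through $v_\pi-S$. Let $\varphi=(1+\sqrt5)/2$. Our main result is the following.

**Theorem 1.** *Let $X$ be any spectrally negative Lévy process, $q>0$ and $S<c/q$.*

*(i) If $S\ge0$, there is a level $b\ge0$ such that*
$$v_b(x)-S\ge\frac1{\sqrt2}\,\big(v_*(x)-S\big)\quad\text{for all }x\ge0.$$

*(ii) If $S<0$, there is a level $b\ge0$ such that*
$$v_b(x)-S\ge\frac1\varphi\,\big(v_*(x)-S\big)\quad\text{for all }x\ge0.$$

*(iii) For each fixed $q$ and $S$, the constant cannot be increased, even if $X$ is restricted to Cramér–Lundberg processes with claims of constant size.*

In the classical problem, therefore, one barrier always secures more than $70.7\%$ of the optimal value. With a ruin penalty the guarantee falls to about $61.8\%$.

As in the definition of an optimal barrier strategy, one level has to serve all initial surpluses, and (iii) refers to this formulation. The examples proving (iii) satisfy the net profit condition when $S\ge0$, but not when $S<0$.

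The levels $b$ are found explicitly from the $q$-scale function $W=W^{(q)}$. This function vanishes on $(-\infty,0)$ and is continuous on $[0,\infty)$. Its Laplace transform is $1/(\psi(\lambda)-q)$ for $\lambda>\Phi$, where $\Phi$ is the positive root of $\psi=q$. Primes denote right derivatives. Following [13], let
$$\zeta(y)=\frac{1-qSW(y)}{W'(y)},$$
and let $a^*$ be the largest maximizer of $\zeta$ on $[0,\infty)$. If any barrier strategy is optimal, then so is the one at $a^*$. Otherwise this level can be a poor choice.

**Theorem 2.** *If $0\le S<c/q$, then $v_*(x)\le v_{a^*}(x)+(x-a^*)^+$ for all $x\geq0$. In particular $v_{a^*}-S\ge\frac12(v_*-S)$, and no larger constant is valid for all $X$. If $S<0$, no positive constant is valid for all $X$.*

We can also say exactly when nothing is lost, whatever the terminal value.

**Theorem 3.** *Fix $X$ and $q>0$. A barrier strategy is optimal for every $S<c/q$ if and only if $W'$ is log-convex on $(0,\infty)$.*

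Gerber [9] showed that band strategies are optimal in the Cramér–Lundberg model, and that barriers are optimal for exponential claims. Azcue and Muler [5] found an example in which no barrier is optimal. Starting from the analysis of Avram et al. [3], barrier optimality was proved for completely monotone Lévy densities by Loeffen [12], [13], for log-convex densities by Kyprianou et al. [11], and for log-convex tails by Loeffen and Renaud [14]. Log-convexity of $W'$ is the key property in [13] and [14], and the sufficiency in Theorem 3 is essentially due to those papers. Miao [15] proves a converse of a different kind, for claims with increasing hazard rate in renewal models.

Outside these classes, Avram et al. [4] construct optimal band strategies recursively, and Albrecher and Garcia Flores [1] compute them numerically. Cohen and Young [6] estimate the loss from using a barrier in a diffusion limit. These results do not bound the relative loss for a general Lévy measure.

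Our proof rests on an inequality valid for every scale function, established in Section 2. In Section 3 we combine it with an explicit majorant of $v_*$ to prove Theorem 1. Theorems 2 and 3 are proved in Section 4.

## 2. Scale functions

From now on $\theta=-qS$, $V_\pi=v_\pi-S$ and $V_*=v_*-S$. Then
$$V_\pi(x)=E_x\Big[\int_{[0,\tau^\pi]}e^{-qt}\,dL^\pi_t+\theta\int_0^{\tau^\pi}e^{-qt}\,dt\Big].$$

We use the following known facts; see [10, Chapters 8 and 10], [13, Section 2] and [14]. The function $W$ is strictly increasing and log-concave on $(0,\infty)$. Hence $W'$ is right-continuous and can only jump downwards, and
$$\eta=W/W'$$
is nondecreasing. Moreover $\eta<1/\Phi$ and $\eta(\infty)=1/\Phi$.

Values at $0$ are right limits. We have $W(0)=1/c$ and $W'(0)\in(0,\infty]$, and $\eta(0)>0$ only in the Cramér–Lundberg case. If $W(0)=0$, then $W'$ is continuous. The assumption $S<c/q$ reads $1+\theta W(0)>0$, and
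$$\zeta=\frac{1+\theta W}{W'}=\frac1{W'}+\theta\eta .$$
The measure $dW$ includes the atom $W(0)$ at $0$.

Let $\overline W(y)=\int_0^yW(u)\,du$ and, for $z\in\mathbb R$,
$$f_z=zW-\theta\overline W,$$
with $f_z=0$ on $[-\infty,0)$. Write $\tau_0^-$ and $\tau_y^+$ for the first passage times of $X$ below $0$ and above $y$. For a function $w$, put
$$M^w_t=e^{-qt}w(X_t)1_{\{t<\tau_0^-\}}+\theta\int_0^{t\wedge\tau_0^-}e^{-qu}\,du .$$
By the two-sided exit identities, $M^{f_z}$ stopped at $\tau_y^+$ is a martingale.

The value of a barrier strategy is
$$V_a(x)=f_{\zeta(a)}(x\wedge a)+(x-a)^+ .\tag{1}$$
This is [13, Proposition 2]. It combines identities from [2] and [3], which hold with right derivatives when $W$ is not smooth [10]. In particular, when started at $a$, the barrier strategy at $a$ has expected discounted dividends $\eta(a)$ and expected discounted lifetime
$$T(a)=\eta(a)W(a)-\overline W(a).$$
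The function $T$ is nondecreasing. We write $h(a)=V_a(a)=\eta(a)+\theta T(a)$.

Finally, for $y>0$ and $\beta\ge1$, define
$$g(y)=\gamma-qy+\int_{(0,\infty)}\big(z1_{\{z<1\}}-z\wedge y\big)\,\nu(dz),\qquad y_\beta=\inf\{y>0:\beta g(y)+\theta<0\}.$$
The function $g$ is continuous and strictly decreasing to $-\infty$, so $y_\beta<\infty$.

The first proposition says that above a level $a$, the functions $f_z$ satisfy the equation of a Cramér–Lundberg model whose claims are at least $a$. The drawdown decomposition behind it is well known [2], [16], and truncation in Wald's identity is a standard device of renewal theory.

**Proposition 1.** *Let $a\ge0$ and $\eta(a)>0$. There is a random variable $Y$ with values in $[a,\infty]$ such that, for all real $z$ and $\theta$,*
$$\eta(a)f_z'(y)=f_z(y)-Ef_z(y-Y)-\theta T(a),\qquad y\ge a,\tag{2}$$
*and*
$$E[Y\wedge y]\le\eta(a)-g(y)T(a),\qquad y\ge a,\ y>0.\tag{3}$$

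*Proof.* Let $\mathbf e_q$ be the first arrival of an independent Poisson process of rate $q$. Let $\kappa$ be the minimum of $\mathbf e_q$ and the first time at which the drawdown $\sup_{u\le t}X_u-X_t$ exceeds $a$. Let $Y$ be the drawdown at $\kappa$ if $\kappa<\mathbf e_q$, and $Y=\infty$ otherwise. Put $D=\sup_{u\le\kappa}X_u-X_0$. Then $E\kappa=T(a)$ and $ED=\eta(a)$.

By the strong Markov property at upward passage times, $D$ is exponential and independent of $Y$, and $E_y[\kappa\wedge\tau_x^+]=T(a)P(D\le x-y)$. If $X_0=y\ge a$, then $\kappa\le\tau_0^-$. Optional stopping at $\kappa\wedge\tau_x^+$ therefore gives, for $x>y$,
$$f_z(y)=\int_y^x\frac{e^{-(u-y)/\eta(a)}}{\eta(a)}\big(\theta T(a)+Ef_z(u-Y)\big)\,du+e^{-(x-y)/\eta(a)}f_z(x).$$
The integrand is right-continuous, and differentiation yields (2).

For (3), replace every jump of $X$ of size greater than $y$ by one of size $y$, and add a downward jump of size $y$ at each Poisson arrival. The resulting Lévy process has mean $g(y)$ per unit time. It agrees with $X$ before $\kappa$, and its drawdown at $\kappa$ is at least $Y\wedge y$. Wald's identity gives $g(y)T(a)\le ED-E[Y\wedge y]$. ∎

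Taking $a=y$ in (3), we obtain
$$y\le\eta(y)-g(y)T(y),\qquad y>0.\tag{4}$$

The next inequality limits how fast $W$ can grow below $y_1$. Its factor $2$ is the source of the constants $1/\sqrt2$ and $1/2$.

**Proposition 2.** *Let $0\le a\le b<x\le y_1$, with $\eta(a)>0$ and $0<\zeta(b)\le\zeta(a)$. Suppose that $\theta\le0$ or that $b=a$. Then*
$$\zeta(a)\big(W(x)-W(b)\big)\le2\int_b^x\big(1+\theta W(u)\big)\,du+\big(\zeta(a)-\zeta(b)\big)W(a).\tag{5}$$

*Proof.* The statement does not depend on the monetary unit, so we may assume that $\eta(a)=1$. Write $T=T(a)$ and $h=1+\theta T$. With $Y$ as in Proposition 1, let
$$k(t)=P(Y>t),\qquad p(t)=1-\int_0^tk(u)\,du,\qquad m(t)=p(t)+\theta T .$$
The function $k$ is nonincreasing, at most $1$, and equal to $1$ on $[0,a)$. By (3) at $y_1$, we have $m\ge0$ on $[0,y_1]$.

For $0\le t\le x-b$, put
$$\Delta(t)=f_{\zeta(a)/2}(b+t)-f_{\zeta(a)/2}(b)-t .$$
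We must show that $2\Delta\le(\zeta(a)-\zeta(b))W(a)$. Let $*$ denote convolution on $[0,t]$. We will use the fact that a bounded function $u$ with $u\le k*u$ is nonpositive, which follows by iteration.

*The case $\theta>0$ and $b=a$.* Equation (2) can be written as $f_z'(y)=\int_{[0,y]}k(y-u)\,df_z(u)-\theta T$. Hence
$$\Delta'(t)-k*\Delta'(t)=\int_{[0,a]}k(a+t-u)\,df_{\zeta(a)/2}(u)-m(t).$$
On $[0,a]$ we have $df_{\zeta(a)/2}\le\frac12dV_a$, and $dV_a$ is a positive measure of total mass $h$. The right-hand side is therefore at most $\frac12hk(t)-m(t)$. Moreover,
$$\int_0^tm\ge\int_0^tkm=\tfrac12\big(h^2-m(t)^2\big)\ge\tfrac12h\big(h-m(t)\big)=\tfrac12h\int_0^tk .$$
Integration gives $\Delta\le k*\Delta$, so $\Delta\le0$.

*The case $\theta\le0$.* Equation (2) with $(z,\theta)=(1,0)$ gives
$$W'(y)=\int_{[0,y]}k(y-u)\,dW(u),\qquad y\ge a.\tag{6}$$
Thus $\int_{[0,y]}p(y-u)\,dW(u)$ is constant for $y\ge a$. Its value at $a$ is $W(a)-\overline W(a)=T$.

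Let $\omega(t)=W(b+t)-W(b)$ and $\upsilon=1+\theta W(b)\in(0,1]$. Integrating (6), we get
$$\omega(t)-k*\omega(t)=R(t):=\int_{[0,b]}\big(m(b-u)-m(b+t-u)\big)\,dW(u).$$
Monotonicity of $k$ gives $R(t)\le tW'(b)$, and $m\ge0$ gives $R(t)\le\upsilon T$. Put $\ell=\zeta(b)T$ and $H=\zeta(a)T$. The two bounds together say that
$$R(t)\le\upsilon T\,\frac{t\wedge\ell}{\ell}.$$
Since $H=T/W(a)+\theta T$ and $T\le W(a)$, we have $0<\ell\le H\le h\le1$. Also $p(t)\ge1-t\wedge h$, because $k\le1$ and $m\ge0$.

Let $A=\upsilon(H-\ell)/2$. From $\Delta(t)=\frac12\zeta(a)\omega(t)-\upsilon t-\theta\int_0^t\omega$ we obtain
$$(\Delta-A)-k*(\Delta-A)=\tfrac12\zeta(a)R-\theta\int_0^tR-\upsilon\int_0^tp-Ap\le\tfrac12\upsilon\Lambda,$$
where
$$\Lambda(t)=H\,\frac{t\wedge\ell}\ell+2\int_0^t\Big((1-h)\frac{u\wedge\ell}\ell-1+u\wedge h\Big)du-(H-\ell)(1-t\wedge h).$$
For $\ell\le t\le h$,
$$\Lambda(t)=(t-\ell)(t-h)-(h-H)t\le0 .$$
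The function $\Lambda$ is constant on $[h,\infty)$. It is convex on $[0,\ell]$, with $\Lambda(0)=\ell-H\le0$. Hence $\Lambda\le0$ everywhere, and so $\Delta\le A$. Finally, $2A\le H-\ell\le(\zeta(a)-\zeta(b))W(a)$. ∎

## 3. Proof of Theorem 1

We first bound $V_*$ from above, and then compare the bound with a suitably chosen barrier strategy. The majorant need not be smooth, so we use a verification lemma in probabilistic form, in the spirit of the stochastic supersolutions of [4]. Its proof is in Appendix A.

**Lemma 1.** (Verification lemma.) *Let $w:[0,\infty)\to[0,\infty)$ be continuous, with $w(x)-x$ nondecreasing. If $E_xM^w_t\le w(x)$ for all $x\ge0$ and $t>0$, then $V_*\le w$.*

The function $\zeta$ is bounded and right-continuous, and tends to $\theta/\Phi$ at infinity. Define
$$\zeta^*(y)=\sup_{u\ge y}\zeta(u),\qquad z^*=\zeta^*(0).$$

**Lemma 2.** *The level $a^*$ is well defined and finite, and $z^*>0$. If $y_1>0$, then $\eta(a^*)>0$. If $\theta>0$, then $\zeta^*$ is continuous and the supremum defining it is always attained.*

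*Proof.* Since $W'$ only jumps downwards, $\zeta^+$ is upper semicontinuous. Also, $\zeta$ is positive just to the right of $0$. If $\theta\le0$, then $\zeta^+$ vanishes at infinity, and the first assertion follows.

If $\theta>0$, we argue as in [13, Propositions 1 and 3]. The function $W(x)/\Phi-\overline W(x)=E_x\int_0^{\tau_0^-}e^{-qt}dt$ is bounded, so its derivative $W'/\Phi-W$ has lower limit $0$. Hence $\zeta>\theta/\Phi$ at arbitrarily large points, and the maximizers of $\zeta$ on $[y,\infty)$ form a nonempty compact set. Continuity of $\zeta^*$ follows from right-continuity and upper semicontinuity of $\zeta$.

Finally, suppose that $y_1>0$ and $\eta(a^*)=0$. Then $a^*=0$. As $\zeta(0)>0$, we have $W'(0)<\infty$, so $W(0)=0$ and $\zeta$ is continuous. The minimum of $\zeta$ on $[0,y_1/2]$ is then attained at some $y>0$, and
$$h(y)-y=\int_0^y\big(\zeta(y)-\zeta(u)\big)\,dW(u)\le0 .$$
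But (4) gives $h(y)-y\ge(g(y)+\theta)T(y)>0$, a contradiction. ∎

Our majorant is
$$\widehat V(x)=\int_{[0,x]}\zeta^*(u)\,dW(u)-\theta\overline W(x).$$
The integral is a concave function of $W(x)$, a way of producing excessive functions that is familiar from the optimal stopping of diffusions [7]. Note that $\widehat V=V_{a^*}$ on $[0,a^*]$, and that $\widehat V'\ge1$, with equality where $\zeta=\zeta^*$. Put
$$K(y)=\int_{[0,y]}\big(\zeta^*(u)-\zeta^*(y)\big)\,dW(u)\ge0 .$$
Since $\zeta^*$ is nonincreasing,
$$\widehat V(x)\le f_{\zeta^*(y)}(x)+K(y)\quad\text{for all }x,y\ge0,\text{ with equality if }x=y.\tag{7}$$

**Lemma 3.** *We have $V_*\le\widehat V$. Moreover, for every $\beta\ge1$,*
$$V_*(x)\le\beta x+\max_{0\le y\le y_\beta}\big(\widehat V(y)-\beta y\big),\qquad x\ge0.\tag{8}$$

*Proof.* By (7) and the martingale property of $M^{f_z}$, we have $E_yM^{\widehat V}_{t\wedge\tau_n^+}\le\widehat V(y)$. Since $M^{\widehat V}$ is bounded below, Fatou's lemma allows us to remove $\tau_n^+$. Thus $M^{\widehat V}$ is a supermartingale, and Lemma 1 gives $V_*\le\widehat V$.

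Let $C$ exceed the maximum in (8), so that $C>0$. Put $w_0(y)=(\beta y+C)1_{\{y\ge0\}}$ and $w=\widehat V\wedge w_0$. For some $\delta>0$ we have $w=\widehat V$ on $[0,y_\beta+2\delta]$. Started in this interval, $M^w$ is therefore a supermartingale until $X$ passes above $y_\beta+2\delta$.

If $\Gamma$ is the generator of $X$, then for $y>y_\beta$,
$$(\Gamma-q)w_0(y)+\theta=\beta g(y)+\theta-C\big(q+\nu(y,\infty)\big)\le0 .$$
So, started above $y_\beta+\delta$ and stopped on passing below this level, $M^{w_0}$ is a supermartingale by Itô's formula. The same is then true of $M^w=M^{\widehat V}\wedge M^{w_0}$.

There are only finitely many crossings between the two levels in a bounded time. The strong Markov property and Fatou's lemma give $E_xM_t^w\le w(x)$, and Lemma 1 yields $V_*\le w_0$. ∎

We remark that if $S\ge c/q$, then $X$ has bounded variation and $g+\theta\le c+\theta\le0$. Lemma 1 then applies to $w(x)=x$, which shows that the take-the-money-and-run strategy is optimal.

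Since $\widehat V(y)-y$ is nondecreasing, the case $\beta=1$ of (8) implies
$$V_*(x)\le\widehat V(x_0)+x-x_0\qquad\text{for }x\ge x_0\ge y_1.\tag{9}$$

*Proof of Theorem 1(i).* Here $\theta\le0$. Write $\lambda=\sqrt2$. Choose $b$ to maximize the upper semicontinuous function
$$\big(2\zeta(y)-z^*\big)W(y)\quad\text{over the compact set}\quad B=\{y\ge a^*:\zeta(y)\ge z^*/\lambda\}.$$
Call the maximum $\mathsf M$. Since $a^*\in B$, we have $\mathsf M\ge z^*W(a^*)$.

By (9), it suffices to prove $\widehat V\le\lambda V_b$ on $[0,b\vee y_1]$. On $[0,b]$ we have
$$\widehat V\le f_{z^*}\le\lambda f_{\zeta(b)}=\lambda V_b .$$

Now let $b<x\le y_1$. If $\zeta^*(y)>t>z^*/\lambda$, there is a point $y'\ge y$ in $B$ with $\zeta(y')>t$, and so $W(y)\le\mathsf M/(2t-z^*)$. Therefore
$$\widehat V(x)-f_{z^*/\lambda}(x)\le\int_{[0,\infty)}\Big(\zeta^*-\frac{z^*}\lambda\Big)^+dW\le\int_{z^*/\lambda}^{z^*}\frac{\mathsf M\,dt}{2t-z^*}=\frac{\mathsf M}2\log(1+\lambda).$$
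By Lemma 2, Proposition 2 applies with $a=a^*$. Dividing (5) by $\lambda$ and using $\theta\le0$, we get
$$f_{z^*/\lambda}(x)-f_{z^*/\lambda}(b)\le\lambda(x-b)+\Big(\frac1\lambda-\frac12\Big)\mathsf M .$$
By the choice of $b$,
$$f_{z^*/\lambda}(b)-\lambda V_b(b)=-\frac{\mathsf M}\lambda+(\lambda-1)\theta\overline W(b)\le-\frac{\mathsf M}\lambda .$$
Adding the last three inequalities gives
$$\widehat V(x)-\lambda V_b(x)\le\frac{\mathsf M}2\big(\log(1+\sqrt2)-1\big)\le0 .\qquad∎$$

For $S<0$ the barrier has to be chosen differently. The main work is in the next lemma, where we repeatedly use $\varphi^2=\varphi+1$.

**Lemma 4.** *Let $\theta>0$, and let $s$ maximize $\widehat V(y)-\varphi y$ over $[0,y_\varphi]$. Suppose that*
$$\widehat V(s)-\varphi s>\varphi\big(\widehat V(a^*)-a^*\big).\tag{10}$$
*Then $\widehat V\le\varphi f_{\zeta^*(s)}$ on $[0,s]$.*

*Proof.* Write $a=a^*$. As $\widehat V(y)-y$ is nonnegative and nondecreasing, (10) forces $s>a$. Since $y_1\ge y_\varphi\ge s$, Lemma 2 gives $\eta(a)>0$. Put
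$$F=f_{\zeta^*(s)}/\varphi,\qquad d(y)=F(y)-y,\qquad G=\widehat V-\varphi F .$$
The function $G$ is nondecreasing on $[0,s]$. We must show that $G\le F$ there.

*Step 1: $d\ge0$ on $[0,s]$.* Direct calculation and (4) give, on $(0,s]$,
$$F-\eta F'=\frac{\theta T}\varphi\ge0,\qquad d(y)-\eta(y)d'(y)=\mu(y):=\eta(y)+\frac{\theta T(y)}\varphi-y\ge0.\tag{11}$$
Hence $F/W$ and $d/W$ are nonincreasing. By the choice of $s$ and the continuity of $\zeta^*$, we have $\varphi F'(s-)=\widehat V'(s-)\ge\varphi$. Thus $d'(s-)\ge0$. Now (11) gives $d(s)\ge0$, and so $d\ge0$ on $[0,s]$.

*Step 2: reduction to the set where $\zeta=\zeta^*$.* The set $\mathcal C=\{y\in[a,s]:\zeta(y)=\zeta^*(y)\}$ is closed and contains $a$. Call an interval $(l,l')$ a *gap* if it misses $\mathcal C$ and both its endpoints lie in $\mathcal C$. The functions $\zeta^*$ and $K$ are constant on the closure of each gap, and on $[\max\mathcal C,s]$.

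It suffices to prove $G\le F$ on $\mathcal C$, for the following reasons.

- On $(0,a]$, the ratio $G/W$ is constant and $F/W$ is nonincreasing.
- On a gap, $(F-G)'=W'(z-\theta\eta/\varphi)$ for a constant $z$. This can only change sign from positive to negative, so $F-G$ is smallest at an endpoint.
- On $[\max\mathcal C,s]$, the function $G$ is constant and $F$ is increasing.

Let $\mathcal O$ be the union of the intervals $(l,l']$ over all gaps. On $\mathcal C$ we have $\widehat V=h+K$ by (7), and $\widehat V'=1$. Across a gap, $h$ and $\widehat V$ have the same increment. So for $y<y'$ in $\mathcal C$, with $|\cdot|$ denoting Lebesgue measure,
$$\big|\mathcal C\cap[y,y']\big|-\big(K(y')-K(y)\big)=\int_{(y,y']\setminus\mathcal O}dh\ \ge\int_{(y,y']\setminus\mathcal O}d\eta\ \ge0.\tag{12}$$
In particular $K(s)-K(y)\le s-y$ for $y\in\mathcal C$. As $K(a)=0$, this gives $G(s)=K(s)\le s\le F(s)$.

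Suppose now, for a contradiction, that $G(r)>F(r)$ for some $r\in\mathcal C$. Then $r<s$. Choose the monetary unit so that $\eta(r)=1$, and write
$$\ell=s-r,\quad\mu=\mu(r),\quad\rho=F'(r),\quad N=r-K(r),\quad J=\big|[a,r]\setminus\mathcal C\big| .$$
By (12), $N\ge a+J$. We have $G(r)=K(r)+1-\varphi\rho$ and, by (11), $d(r)=\mu+\rho-1$. Our supposition therefore reads
$$\mu+\varphi^2\rho+N<2.\tag{13}$$

*Step 3: first estimates.* Take $Y$ from Proposition 1 at the level $r$, and let $Z=Y\wedge s-r\in[0,\ell]$. By (3) at $y=s$, we have $EZ\le\mu$. Equation (2), applied to $F$ with $\theta/\varphi$ in place of $\theta$, gives
$$d(r+t)-d'(r+t)=n(t):=\mu-t+EF(t-Z),\qquad0\le t<\ell .$$
Since $d'(s-)\ge0$, we have $d(s)\ge n(\ell-)$. Set $n(t)=d(s)$ for $t\ge\ell$, and let $\xi$ be an independent exponential variable of mean $1$. Solving the differential equation, we find
$$d(r+t)=E\,n(t+\xi),\qquad0\le t\le\ell.\tag{14}$$

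By Step 1, $F(y)\ge y^+$ for $y\le s$. Hence $n(t)\ge\mu-E[t\wedge Z]\ge(\mu-t)^+$ for $t<\ell$. Since $d(s)\ge n(\ell-)$, it follows that $n(t)\ge(\mu-t)^+$ for all $t\ge0$.

Let $\chi(x)=E(x-\xi)^+$, which equals $x-1+e^{-x}$ for $x\ge0$ and vanishes for $x\le0$. Then (14) gives
$$d(r+t)\ge\chi(\mu-t),\qquad0\le t\le\ell.\tag{15}$$
Put $\varepsilon=d(r)-\chi(\mu)=\rho-e^{-\mu}\ge0$. Keeping only the event $\{\xi\ge\ell\}$ in $\varepsilon=E[n(\xi)-(\mu-\xi)^+]$, we obtain
$$d(s)\le\chi(\mu-\ell)+e^\ell\varepsilon.\tag{16}$$

Let $j(x)=x+\varphi^2e^{-x}$. Then (13) says that $j(\mu)+\varphi^2\varepsilon+N<2$. The function $j$ is convex, with minimum $1+2\log\varphi>1.962$ at $2\log\varphi=0.962\ldots$. Both $j(\log2)$ and $j(1.26)$ exceed $2.002$. Consequently,
$$\log2<\mu<1.26,\qquad N<0.04,\qquad\varepsilon<0.015.\tag{17}$$

*Step 4: the interval $[a,r]$.* Consider a gap $(l,l')$. We have $\zeta(l)=\zeta(l')$ and $\eta=\zeta W/(1+\theta W)$. Proposition 2, with both lower points equal to $l$, therefore gives
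$$\eta(l')-\eta(l)=\frac{\zeta(l)\big(W(l')-W(l)\big)}{(1+\theta W(l))(1+\theta W(l'))}\le2(l'-l).$$
Together with (12), this yields $1-\eta(a)\le(N-a-J)+2J\le2N$. Hence $\eta(a)>0.92$.

Every gap $(l,l')$ in $[a,r]$ is shorter than $0.04$. For $y$ in such a gap,
$$\widehat V'(y)=W'(y)\big(\zeta(l)-\theta\eta(y)\big)\le\frac{W'(y)}{W'(l)}\le\frac{W(y)}{W(l)}\le e^{(y-l)/\eta(l)}<\varphi .$$
As $\widehat V'=1$ on $\mathcal C$, we deduce that
$$\widehat V(r)-r\le\widehat V(a)-a+(\varphi-1)J\le\widehat V(a)-a+N/\varphi.\tag{18}$$
Since $\varphi F'\le\widehat V'$, we also deduce that $d$ is nonincreasing on $[a,r]$. Combined with (15), this gives
$$d(y)\ge\chi(\mu+a-y),\qquad a\le y\le s.\tag{19}$$

*Step 5: $\ell>1.26$.* The left-hand side of (10) equals $K(s)+\varphi d(s)$, which is at most $r-N+\ell+\varphi d(s)$. Since $G(r)>F(r)$, we have $\widehat V(r)>\varphi^2(r+d(r))$. By (18), the right-hand side of (10) therefore exceeds $\varphi^2r+\varphi^3d(r)-N$. Also $r\ge1-\mu$, by the definition of $\mu$. Thus
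$$\ell+\varphi d(s)>\varphi r+\varphi^3d(r)\ge\varphi(1-\mu)+\varphi^3\chi(\mu)+\varphi^3\varepsilon>1.31+4.23\,\varepsilon .$$
For the last inequality, note that $\varphi(1-\mu)+\varphi^3\chi(\mu)$ increases for $\mu\ge\log2$ and equals $1.314\ldots$ at $\log2$.

Suppose that $\ell\le1.26$. The convex function $t\mapsto t+\varphi\chi(\mu-t)$ is less than $0.9$ at $t=0$ and equals $1.26$ at $t=1.26$. So (16) gives $\ell+\varphi d(s)\le1.26+5.71\,\varepsilon$. The two bounds force $\varepsilon>0.03$, contrary to (17). Hence $\ell>1.26$.

*Step 6: the contradiction.* By (19), the lower bound on $n$ improves to
$$n(t)\ge\mu-E[t\wedge Z]+E\big[\chi(\mu+a+Z-t);\ Z+a<t\wedge\ell\big].$$
This is immediate for $t<\ell$. It extends to $t\ge\ell$ because $d(s)\ge n(\ell-)$ and $\chi$ is nondecreasing. Insert it in (14) at $t=0$. The lack of memory of $\xi$ gives
$$\rho\ge Ee^{-Z}+\alpha\,E\big[e^{-(Z+a)};\ Z+a<\ell\big],$$
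where
$$\alpha=E\chi(\mu-\xi)=\mu-2+(2+\mu)e^{-\mu}\ge\tfrac32\log2-1,$$
because $\mu>\log2$. Put $Z'=Z+a$. Since $\mu\ge EZ$ and $N\ge a$,
$$\mu+\varphi^2\rho+N\ge E\Big[Z'+\varphi^2\big(1+\alpha1_{\{Z'<\ell\}}\big)e^{-Z'}\Big].$$
If $Z'\ge\ell$, the expression in brackets is $j(Z')\ge j(1.26)>2$. If $Z'<\ell$, it is at least $1+\log(\varphi^2(1+\alpha))$. This also exceeds $2$, since
$$\tfrac32\varphi^2\log2=2.722\ldots>e .$$
We have contradicted (13). ∎

*Proof of Theorem 1(ii).* Let $s$ be as in Lemma 4. By (8),
$$V_*(x)\le\widehat V(s)+\varphi(x-s),\qquad x\ge0.\tag{20}$$
If (10) fails, then (20) gives $V_*\le\varphi V_{a^*}$ on $[a^*,\infty)$. Since $V_*=V_{a^*}$ on $[0,a^*]$, we may take $b=a^*$.

If (10) holds, let $b$ maximize $\zeta$ on $[s,\infty)$. Lemmas 3 and 4 give $V_*\le\widehat V\le\varphi V_b$ on $[0,s]$. The choice of $b$ ensures that $V_b'\ge1$ on $[s,\infty)$. So (20) gives, for $x\ge s$,
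$$V_*(x)\le\varphi\big(V_b(s)+x-s\big)\le\varphi V_b(x).\qquad∎$$

*Proof of Theorem 1(iii).* Ratios of values do not depend on the units of time and money. We may therefore choose $q$ and $|S|$ freely, keeping only the sign of $S$.

*The case $S=0$.* Fix $w\in(1,3/2]$. For $\alpha>0$, the $\alpha$-scale function of standard Brownian motion with unit drift is
$$\widetilde W(y)=\frac2\delta\,e^{-y}\sinh(\delta y),\qquad\delta=\sqrt{1+2\alpha}.$$
Its derivative attains its minimum at a point $\tilde a>0$. The minimum is continuous in $\alpha$, and tends to $0$ as $\alpha\downarrow0$ and to $2$ as $\alpha\to\infty$. Choose $\alpha$ so that it equals $w$.

Let $X$ have premium rate $1$ and claims of size $1$ arriving at rate $1-\epsilon$, and let $q=\alpha\epsilon^2$. We claim that, as $\epsilon\downarrow0$,
$$\inf_{y\ge A}W'(y)\to w\quad\text{and}\quad W'(\tilde a/\epsilon)\to w\tag{21}$$
for a suitable fixed $A$.

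Laplace transforms show that $W(0)=1$ and $W'=\sum_{n\ge1}k^{*n}$, where now $k=(1-\epsilon)1_{[0,1)}+q$. Hence $W'$ converges locally uniformly to the renewal density $u$ of the uniform law on $[0,1]$. We have $u(0)=1$ and $u(\infty)=2$. Fix $A>0$ with $u\ge1.95$ on $[A,\infty)$. We treat three ranges.

- For $y\ge1$ we have $W'(y)\ge(1-\epsilon)\int_{y-1}^yW'$. When $\epsilon\le1/3$, the function $1.9e^{-3\epsilon y}$ satisfies the reverse inequality. For small $\epsilon$ it lies below $W'$ on $[A,A+1]$, and hence on $[A,\infty)$ by Gronwall's lemma. Thus $W'\ge1.6$ on $[A,0.05/\epsilon]$.
- The Laplace transform of $\epsilon W(y/\epsilon)$ converges to that of $\widetilde W$, so these functions converge pointwise. By log-concavity, $W'(y/\epsilon)\to\widetilde W'(y)$ uniformly on compact subsets of $(0,\infty)$.
- We have $W'\ge\Phi W$ and $\Phi/\epsilon\to\delta-1>0$. So for a large fixed $R$ and small $\epsilon$, we have $W'\ge2$ on $[R/\epsilon,\infty)$.

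This proves (21).

For barriers $a\ge A$, start from $0$ and compare with the barrier at $0$. This gives
$$\limsup_{\epsilon\downarrow0}\ \sup_{a\ge A}\frac{V_a(0)}{V_*(0)}\le\limsup_{\epsilon\downarrow0}\ \sup_{a\ge A}\frac{W'(0)}{W'(a)}=\frac1w.\tag{22}$$
For $a\le A\le x$ we have $V_a(x)\le x+\eta(A)$, and $\eta(A)$ stays bounded. On the other hand, for small $\epsilon$,
$$V_*(x)\ge\frac{W(x)}{W'(\tilde a/\epsilon)}\to\frac1w\Big(1+\int_0^xu\Big).$$
Hence
$$\limsup_{x\to\infty}\ \limsup_{\epsilon\downarrow0}\ \sup_{a\le A}\frac{V_a(x)}{V_*(x)}\le\frac w2.\tag{23}$$
With $w=\sqrt2$, both bounds equal $1/\sqrt2$.

*The case $S>0$.* Replacing the terminal value $0$ by $S$ changes each $V_\pi(x)$ by at most $S$. We use the same examples, with $S$ sufficiently small once $x$ and $\epsilon$ have been fixed.

*The case $S<0$.* Let $X$ have premium rate $\epsilon$ and claims of size $1$ arriving at rate $1$. Take $q=\epsilon$ and keep $\theta>0$ fixed.

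Under a barrier $a<1$, the first claim causes ruin. So $V_a(x)=x-a+(\theta+\epsilon)/(1+\epsilon)$ for $x\ge a$. A company that starts from an integer $n$ and pays nothing survives at least $n$ claims. Hence $\liminf_{\epsilon\downarrow0}V_*(n)\ge\theta(n+1)$, and
$$\limsup_{\epsilon\downarrow0}\ \sup_{a<1}\frac{V_a(n)}{V_*(n)}\le\frac{n+\theta}{\theta(n+1)},\qquad n\geq1.\tag{24}$$

If $x<1\le a$, no dividends are paid before the surplus reaches $1$, and any claim before then causes ruin. Since $V_*(1)\le2+\theta/\epsilon$,
$$V_a(x)\le\frac\theta{1+\epsilon}+e^{-(1-x)/\epsilon}\Big(2+\frac\theta\epsilon\Big).\tag{25}$$
Comparison with the barrier at $0$ gives
$$\limsup_{\epsilon\downarrow0}\ \sup_{a\ge1}\frac{V_a(x)}{V_*(x)}\le\frac\theta{\theta+x}.$$
As $n\to\infty$ and $x\uparrow1$, the two bounds tend to $1/\theta$ and $\theta/(\theta+1)$. With $\theta=\varphi$, both equal $1/\varphi$. ∎

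## 4. Proofs of Theorems 2 and 3

*Proof of Theorem 2.* Let $\theta\le0$. By Lemma 3, $V_*=V_{a^*}$ on $[0,a^*]$. For $a^*<x\le y_1$, Proposition 2 with $a=b=a^*$ gives
$$\widehat V(x)-\widehat V(a^*)\le f_{z^*}(x)-f_{z^*}(a^*)\le2(x-a^*).$$
Together with (9), this proves $V_*(x)\le V_{a^*}(x)+(x-a^*)^+\le2V_{a^*}(x)$ for all $x\ge0$.

For the remaining assertions, note that in a Cramér–Lundberg model $a^*$ maximizes $V_a(0)=\zeta(a)W(0)$. In the first example of Section 3, we have $W'(0)\to1<w$. So (21) shows that $a^*<A$ for small $\epsilon$, both for $S=0$ and for sufficiently small $S>0$. Letting $w\downarrow1$ in (23) shows that $1/2$ is sharp.

In the example with $S<0$, inequality (25) at $x=0$ gives $\sup_{a\ge1}V_a(0)<V_0(0)$ for small $\epsilon$. Thus $a^*<1$. The bound in (24) can be made arbitrarily small by taking $\theta$ and $n$ large. ∎

*Proof of Theorem 3.* Define $Q$ on $(W(0),\infty)$ by $Q(W(y))=W'(y)$. Then $Q$ is convex if and only if $W'$ is log-convex, because under either hypothesis $(\log W')'=Q'(W)$.

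Suppose that $Q$ is convex. For $z>0$, the set $\{\zeta\ge z\}=\{1+\theta W\ge zQ(W)\}$ is an interval. On the half-line where $\zeta\le0$, if there is one, $\zeta=(1/W+\theta)\eta$ is nonincreasing. Hence $\zeta$ is nonincreasing on $[a^*,\infty)$. This means that $\widehat V=V_{a^*}$, and Lemma 3 shows that the barrier at $a^*$ is optimal.

Conversely, suppose that a barrier is optimal for every $\theta>-c$, and write $a^*(\theta)$ for $a^*$. An optimal level $a$ cannot exceed $a^*(\theta)$. Otherwise $V_a'(a^*(\theta))<1$, whereas $V_*(x)-x$ is nondecreasing. So $V_*$ has slope $1$ on $[a^*(\theta),\infty)$.

Since $\zeta=1/W'+\theta\eta$ and $\eta$ is nondecreasing, $a^*(\theta)$ is nondecreasing in $\theta$. Fix $y>0$. For large $\theta$ we have $a^*(\theta)\ge y$, because $\eta(y)<\eta(\infty)$. For $-c<\theta\le-1/W(y)$ we have $a^*(\theta)<y$. Thus
$$\theta_0=\inf\{\theta>-c:a^*(\theta)\ge y\}\in(-c,\infty).$$

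Letting $\theta\downarrow\theta_0$ and using the right-continuity of $W'$, we get $a^*(\theta_0)\ge y$. The function $V_*$ depends continuously on $\theta$, uniformly in $x$. Letting $\theta\uparrow\theta_0$, we see that at $\theta_0$ it has slope $1$ on $[y,\infty)$. It also equals $f_{z^*}$ on $[0,a^*(\theta_0)]$.

So either $y=a^*(\theta_0)$ or $f_{z^*}'(y)=1$, and in both cases $\zeta(y)=z^*$. Therefore
$$Q(W(x))\ge\frac{1+\theta_0W(x)}{z^*}\qquad\text{for all }x>0,$$
with equality at $x=y$. The function $Q$ has a supporting line at every point, and hence is convex. ∎

## Appendix A

We prove Lemma 1 by postponing dividend payments to the points of a grid. Fix an admissible strategy and drop the superscript $\pi$. Let $t_k=k/n$ and $N=\min\{k\ge1:t_k\ge\tau\}$.

On $\{k<N\}$ we have $U_{t_k}\ge0$. On this event, let $\rho_k$ be the first time after $t_k$ at which $X-L_{t_k}$ is negative. Since $X_t-L_{t_k}\ge U_t$ for $t\ge t_k$, we have $\rho_k\ge\tau$. The hypothesis and the Markov property give
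$$e^{-qt_k}w(U_{t_k})\ge E_x\Big[e^{-qt_{k+1}}w(X_{t_{k+1}}-L_{t_k})1_{\{t_{k+1}<\rho_k\}}+\theta\int_{t_k}^{t_{k+1}\wedge\rho_k}e^{-qt}dt\ \Big|\ \mathcal F_{t_k}\Big].$$
If $k+1<N$, the indicator equals $1$, and
$$w(X_{t_{k+1}}-L_{t_k})\ge w(U_{t_{k+1}})+L_{t_{k+1}}-L_{t_k}.$$

Sum over $k$, and use $w(y)\ge y\geq0$ for the final term. We obtain
$$w(x)\ge E_x\Big[\sum_{1\le k<N}e^{-qt_k}(L_{t_k}-L_{t_{k-1}})+e^{-qt_N}(X_{t_N}-L_{t_{N-1}})1_{\{t_N<\rho_{N-1}\}}+\theta\int_0^{t_N\wedge\rho_{N-1}}e^{-qt}dt\Big].$$
On $\{\tau=\infty\}$, the middle term is absent and the integral extends to $\infty$.

Now let $n\to\infty$. The sum converges to $\int_{[0,\tau)}e^{-qt}dL_t$. The last term is bounded and converges to $\theta\int_0^\tau e^{-qt}dt$.

The middle term is nonnegative. If $\tau<\infty$ and $U_\tau>0$, right-continuity of $X$ shows that its indicator is eventually $1$ and that its lower limit is at least $e^{-q\tau}U_\tau$. By admissibility, this covers any lump sum paid at $\tau$. Fatou's lemma gives $w(x)\ge V_\pi(x)$. ∎

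## References

[1] Albrecher, H. and Garcia Flores, B. (2023). Optimal dividend bands revisited: a gradient-based method and evolutionary algorithms. *Scand. Actuarial J.* 2023, 788–810.

[2] Avram, F., Kyprianou, A. E. and Pistorius, M. R. (2004). Exit problems for spectrally negative Lévy processes and applications to (Canadized) Russian options. *Ann. Appl. Prob.* 14, 215–238.

[3] Avram, F., Palmowski, Z. and Pistorius, M. R. (2007). On the optimal dividend problem for a spectrally negative Lévy process. *Ann. Appl. Prob.* 17, 156–180.

[4] Avram, F., Palmowski, Z. and Pistorius, M. R. (2015). On Gerber–Shiu functions and optimal dividend distribution for a Lévy risk process in the presence of a penalty function. *Ann. Appl. Prob.* 25, 1868–1935.

[5] Azcue, P. and Muler, N. (2005). Optimal reinsurance and dividend distribution policies in the Cramér–Lundberg model. *Math. Finance* 15, 261–308.

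[6] Cohen, A. and Young, V. R. (2021). Optimal dividend problem: asymptotic analysis. *SIAM J. Financial Math.* 12, 29–46.

[7] Dayanik, S. and Karatzas, I. (2003). On the optimal stopping problem for one-dimensional diffusions. *Stoch. Process. Appl.* 107, 173–212.

[8] De Finetti, B. (1957). Su un'impostazione alternativa della teoria collettiva del rischio. In *Trans. XVth Internat. Congress of Actuaries*, Vol. 2, 433–443.

[9] Gerber, H. U. (1969). Entscheidungskriterien für den zusammengesetzten Poisson-Prozess. *Mitt. Verein. Schweiz. Versicherungsmath.* 69, 185–228.

[10] Kyprianou, A. E. (2014). *Fluctuations of Lévy Processes with Applications*, 2nd edn. Springer, Heidelberg.

[11] Kyprianou, A. E., Rivero, V. and Song, R. (2010). Convexity and smoothness of scale functions and de Finetti's control problem. *J. Theoret. Prob.* 23, 547–564.

[12] Loeffen, R. L. (2008). On optimality of the barrier strategy in de Finetti's dividend problem for spectrally negative Lévy processes. *Ann. Appl. Prob.* 18, 1669–1680.

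[13] Loeffen, R. L. (2009). An optimal dividends problem with a terminal value for spectrally negative Lévy processes with a completely monotone jump density. *J. Appl. Prob.* 46, 85–98.

[14] Loeffen, R. L. and Renaud, J.-F. (2010). De Finetti's optimal dividends problem with an affine penalty function at ruin. *Insurance Math. Econom.* 46, 98–108.

[15] Miao, L. (2026). When are dividend barriers optimal? A distributional characterization in renewal risk models. Preprint, arXiv:2611.00827.

[16] Mijatović, A. and Pistorius, M. R. (2012). On the drawdown of completely asymmetric Lévy processes. *Stoch. Process. Appl.* 122, 3812–3836.

[17] Thonhauser, S. and Albrecher, H. (2007). Dividend maximization under consideration of the time value of ruin. *Insurance Math. Econom.* 41, 163–184.
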